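\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CD}{\mathcal{C}_{\Delta}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{An elementary error analysis of the single-pass randomized QLP decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The single-pass randomized QLP decomposition builds a low-rank approximation of a matrix from two Gaussian sketches. Ren and Bai bounded its error, with high probability, in the $2$-norm and the Frobenius norm. We give a short, self-contained proof of their theorem. All the probability is contained in one tail bound for a quotient of Gaussian matrices, which follows from a Gaussian test vector and two scalar Laplace transforms. No estimate for the extreme singular values of a Gaussian matrix is required. The proof removes a factor of $2$, lowers the failure probabilities and weakens the oversampling conditions. It also yields the accompanying bounds for the singular values.
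\end{abstract}

%---------------------------------------------
\section{Introduction}
Consider a matrix $A\in\R^{m\times n}$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$ and a target rank $k$. The smallest error attainable with rank $k$ is $\sigma_{k+1}$ in the $2$-norm and $(\sum_{i>k}\sigma_i^2)^{1/2}$ in the Frobenius norm \cite{EY}. Both are attained by the truncated singular value decomposition (SVD), and cheaper methods are judged by how close they come to these two numbers.

One such method is Stewart's QLP decomposition \cite{Stewart}, in which two pivoted QR factorizations produce $A=QLP^T$ with $L$ lower triangular. Wu and Xiang \cite{WX} randomized it. Ren and Bai \cite{RB} then gave a version that reads $A$ only once. Their main theorem \cite[Theorem 4.1]{RB} bounds $\|A-QLP^T\|_2$ and $\|A-QLP^T\|_F$ with high probability. Its proof imports the estimates of Litvak et al.\ \cite{LPRT} for the extreme singular values of subgaussian matrices, an approximation lemma of Shabat et al.\ \cite{SSAA}, and a structural bound and a deviation bound of Gu \cite{Gu}.

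The product $QLP^T$ is the sketching approximation of Clarkson and Woodruff \cite{CW} and Tropp et al.\ \cite{TYUC}, also called the generalized Nystr\"om approximation. Nakatsukasa \cite{Nak} gave a concise analysis of it by oblique projectors, and Epperly and Webber \cite{EW} found its sharp mean square error. Mean square bounds do not give the theorem of Ren and Bai. At failure probability $\Delta$, Markov's inequality costs a factor $\Delta^{-1/2}$, whereas the theorem has the power $\Delta^{-1/(p+1)}$, with $p$ the oversampling parameter.

The difficulty therefore lies in the tail of $\|HG^\dagger\|_2$ for independent Gaussian matrices $G$ and $H$. The usual argument \cite{HMT,Gu} deals with the two matrices in turn. For $H$ it uses a Gaussian comparison theorem and concentration of measure. For $G^\dagger$ it uses the bound of Chen and Dongarra \cite{CD}, which comes from the eigenvalue density of a Wishart matrix. B\"urgisser and Cucker \cite{BC} bounded $\|G^\dagger\|_2$ without that density, by combining the random test vector of Sankar, Spielman and Teng \cite{SST} with spherical cap estimates and Stirling's formula. Recently, Wang and Townsend \cite{WT} treated the quotient as a whole by deriving its exact distribution.

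In this paper, we apply the test vector of \cite{SST,BC} to the whole quotient, and we compare Laplace transforms instead of tail probabilities. The test vector then integrates out exactly, and the tail bound follows from one chain of inequalities. To our knowledge this step is new, and it replaces all the random matrix estimates listed above. We also replace the proof of Gu's structural bound, which goes through a specially constructed basis and a block QR factorization, by the sum of two scalar inequalities. The remaining algebra is standard \cite{HMT,TYUC,Nak} and is written out in full.

Section 2 proves the tail bound. Section 3 recalls the algorithm and derives two identities for it. Section 4 proves the theorem of Ren and Bai and then treats the singular values. Section 5 concludes.

%---------------------------------------------
\section{Preliminaries}
This section contains the probabilistic part of the proof.

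We write $\|\cdot\|_2$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, and $G^\dagger$ for the Moore--Penrose inverse. A matrix or vector is \emph{Gaussian} if its entries are independent standard normal variables. A Gaussian matrix has full rank almost surely, and it remains Gaussian after multiplication by a fixed orthogonal matrix. The symbol $\chi_j$ denotes the length of a Gaussian vector in $\R^j$.

\subsection{Scalar Gaussian integrals}
We need three classical facts. The first is the Laplace transform of the L\'evy distribution.

\begin{lem}\label{lem:scalar}
Let $\gamma$ be standard normal, let $\theta\ge0$, and let $j,d$ be positive integers. Then
\[
\text{\rm(a)}\ \ \E\,e^{-\theta^2/(2\gamma^2)}=e^{-\theta},\qquad
\text{\rm(b)}\ \ \E\,e^{-\theta^2\chi_d^2/2}=(1+\theta^2)^{-d/2},\qquad
\text{\rm(c)}\ \ \E\,\chi_j^d\le(j+d-1)^{d/2}.
\]
\end{lem}

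\begin{proof}
The left side of (a) is $f(\theta)=\sqrt{2/\pi}\int_0^\infty e^{-(x^2+\theta^2/x^2)/2}\,dx$. For $\theta>0$, differentiating and substituting $x\mapsto\theta/x$ gives $f'=-f$, and $f(0+)=1$. Identity (b) is a product of $d$ Gaussian integrals. For (c), the Cauchy--Schwarz and arithmetic--geometric mean inequalities give
$(\E\chi_j^d)^2\le\E\chi_j^{2d}=j(j+2)\cdots(j+2d-2)\le(j+d-1)^d$.
\end{proof}

\subsection{Quotient of Gaussian matrices}
The next lemma is the key step.

\begin{lem}\label{lem:tail}
Let $G\in\R^{s\times l}$ and $H\in\R^{r\times l}$ be independent Gaussian matrices with $s\le l$, and put $d=l-s+1$. For every $0<\varepsilon<1$,
\begin{equation}\label{eq:tail}
\|HG^\dagger\|_2\le\frac{e\sqrt{l\,(r+d-1)}}{d}\;\varepsilon^{-1/d}
\end{equation}
with probability at least $1-\varepsilon$.
\end{lem}

\begin{proof}
Put $T=HG^\dagger$, and let $g\in\R^s$ be a Gaussian vector independent of $G$ and $H$.

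For a fixed unit vector $x$, orthogonal invariance shows that $\|G^\dagger x\|_2^2=x^T(GG^T)^{-1}x$ is distributed as the $(1,1)$ entry of $(GG^T)^{-1}$. By the Schur complement formula, the reciprocal of this entry is the squared distance from the first row of $G$ to the span of the other $s-1$ rows, so it is distributed as $\chi_d^2$. For a fixed vector $y$, the length $\|Hy\|_2$ is distributed as $\|y\|_2\chi_r$. Conditioning first on $(g,G)$ and then on $g$, we obtain
\begin{equation}\label{eq:law}
\|Tg\|_2\ \overset{\rm law}{=}\ \chi_s\chi_r/\chi_d,
\end{equation}
where the three variables on the right are independent.

If $v$ is a leading right singular vector of $T$, then $\|Tg\|_2\ge\|T\|_2|\gamma|$ with $\gamma=v^Tg$. Given $T$, the variable $\gamma$ is standard normal. Hence \eqref{eq:law} and parts (a), (b), (c) of Lemma \ref{lem:scalar}, in this order, give for every $\lambda>0$
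\begin{align*}
\E\exp\Big(-\frac{\lambda}{\|T\|_2}\Big)
&=\E\exp\Big(-\frac{\lambda^2}{2\|T\|_2^2\gamma^2}\Big)
\le\E\exp\Big(-\frac{\lambda^2}{2\|Tg\|_2^2}\Big)\\
&=\E\Big(1+\frac{\lambda^2}{\chi_s^2\chi_r^2}\Big)^{-d/2}
\le\frac{\E\chi_s^d\;\E\chi_r^d}{\lambda^d}
\le\bigg(\frac{\sqrt{l\,(r+d-1)}}{\lambda}\bigg)^{d}.
\end{align*}
Let $t$ be the right side of \eqref{eq:tail} and take $\lambda=dt$. The first member of the chain is at least $e^{-d}\,\PP(\|T\|_2>t)$, and the last member equals $e^{-d}\varepsilon$.
\end{proof}

\begin{rem}\label{rem:const}
The theorem of Ren and Bai is stated with the following constants \cite[Remarks 2.1 and 2.2]{RB}. Let $\mu=(4/\sqrt{2\pi})^{1/3}$, $a_2>0$ and $a_1=6\mu\sqrt{a_2+4}$. For an $l\times s$ matrix with $l=(1+\delta)s$ and $\delta>0$, let
\[
c_1(s,l)=\frac{b}{e^2c_3}\Big(\frac{b}{3e^2c_3a_1}\Big)^{1/\delta},\qquad
c_2=\min\Big\{1,\frac{27}{2^{12}\mu^6},a_2\Big\}-\frac{\ln3}{l},
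\]
where $c_3=4\sqrt{2/\pi}\,(2\mu^9/a_1^3+\sqrt\pi)$ and $b=\min\{1/4,\sqrt{27/2^{13}}/(5a_1\mu^3)\}$. Since $b<1<c_3$, $a_1>12$ and $1+1/\delta=l/(l-s)$, we have
\begin{equation}\label{eq:const}
a_1\ge\sqrt2,\qquad c_1(s,l)\le e^{-2l/(l-s)},\qquad c_2\le1.
\end{equation}
These numerical inequalities are all that we use about the constants.
\end{rem}

\begin{cor}\label{cor:tail}
In Lemma \ref{lem:tail}, put $N=r+s$ and suppose that $s<l\le N$. Then, with probability at least $1-e^{-l}$,
\[
\|HG^\dagger\|_2\le\frac{a_1\sqrt N}{c_1(s,l)\sqrt l}.
\]
\end{cor}

\begin{proof}
Take $\varepsilon=e^{-l}$ and put $x=l/(l-s)$. Since $r+d-1\le2N$, $l/d\le x$ and $ex\le e^x$, the right side of \eqref{eq:tail} is at most $\sqrt{2N/l}\cdot ex\cdot e^x\le\sqrt{2N/l}\;e^{2x}$. Now apply \eqref{eq:const}.
\end{proof}

%---------------------------------------------
\section{Single-pass randomized QLP decomposition}
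In this section we recall \cite[Algorithm 3]{RB} and find the two Gaussian quotients that govern its error. As in \cite[Section 3.1]{RB}, the sketch sizes $l_1$ and $l_2$ do not exceed $\min\{m,n\}$.

\begin{algorithm}[H]
\caption{Single-pass randomized QLP decomposition \cite{RB}}\label{alg}
\textbf{Input:} $A\in\R^{m\times n}$ and integers $1\le k<l_1<l_2\le\min\{m,n\}$, with $l_1=k+p$.\\
\textbf{Output:} Factors $Q,L,P$ of an approximation $QLP^T$ to $A$.
\begin{algorithmic}[1]
\State Draw independent Gaussian matrices $\Omega_1\in\R^{n\times l_1}$ and $\Omega_2\in\R^{l_2\times m}$.
\State Form the sketches $Y_1=A\Omega_1$ and $Y_2=\Omega_2A$.
\State Compute a thin QR factorization $Y_1=VR$, where $V\in\R^{m\times l_1}$.
\State Set $B=(\Omega_2V)^\dagger Y_2$.
\State Compute the QLP decomposition $B=\widehat QLP^T$ and set $Q=V\widehat Q$.
\end{algorithmic}
\end{algorithm}

The last step is an exact factorization with $\widehat Q$ and $P$ orthogonal. Thus $QLP^T=VB$, and $L$ has the same singular values as $B$.

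Split the SVD of $A$ as
\[
A=U_1\Sigma_1W_1^T+U_2\Sigma_2W_2^T,\qquad \Sigma_1=\diag(\sigma_1,\dots,\sigma_k),
\]
where $[U_1,U_2]$ and $[W_1,W_2]$ are orthogonal. Complete $V$ to an orthogonal matrix $[V,V_\perp]$ that depends only on $Y_1$, and define
\begin{equation}\label{eq:T}
Z=V_\perp^TA,\qquad T_1=(W_2^T\Omega_1)(W_1^T\Omega_1)^\dagger,\qquad T_2=(\Omega_2V)^\dagger(\Omega_2V_\perp).
\end{equation}
By orthogonal invariance, $T_1$ is a quotient as in Lemma \ref{lem:tail}, with $(s,l,r)=(k,l_1,n-k)$. Conditionally on $\Omega_1$, so is $T_2^T$, with $(s,l,r)=(l_1,l_2,m-l_1)$. In particular, $W_1^T\Omega_1$ has full row rank and $\Omega_2V$ has full column rank almost surely, whatever the rank of $A$. We work on this event from now on.

Substituting $A=VV^TA+V_\perp Z$ in Step 4 gives the first identity,
\begin{equation}\label{eq:left}
B=V^TA+T_2Z,\qquad\text{so that}\qquad A-QLP^T=(V_\perp-VT_2)Z.
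\end{equation}
Next, $Z\Omega_1=V_\perp^TVR=0$ and $\Omega_1(W_1^T\Omega_1)^\dagger=W_1+W_2T_1$. This gives the second identity,
\begin{equation}\label{eq:right}
ZW_1=-ZW_2T_1,\qquad\text{so that}\qquad Z=ZW_2(W_2^T-T_1W_1^T).
\end{equation}
Versions of these identities appear in \cite{TYUC}, \cite[Section 3]{Nak} and \cite[Lemma 5.1]{EW}.

%---------------------------------------------
\section{Error analysis}
We now bound the error of Algorithm \ref{alg}, first for the matrix and then for its singular values. We assume $A\ne0$ and start with a deterministic lemma. The last factor in \eqref{eq:detF} is the bound of Gu \cite[Theorem 4.4]{Gu}, which we prove directly.

\begin{lem}\label{lem:det}
If $\|T_1\|_2\le t_1$ and $\|T_2\|_2\le t_2$, then $\|Z\|_2\le\sqrt{1+t_1^2}\;\sigma_{k+1}$ and
\begin{align}
\|A-QLP^T\|_2&\le\sqrt{1+t_2^2}\,\sqrt{1+t_1^2}\;\sigma_{k+1},\label{eq:det2}\\
\|A-QLP^T\|_F&\le\sqrt{1+t_2^2}\,
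\sqrt{\frac{k\sigma_1^2\sigma_{k+1}^2t_1^2}{\sigma_{k+1}^2t_1^2+\sigma_1^2}+\sum_{i>k}\sigma_i^2}.\label{eq:detF}
\end{align}
\end{lem}

\begin{proof}
By Pythagoras' theorem,
\[
\|V_\perp-VT_2\|_2^2\le1+t_2^2\qquad\text{and}\qquad\|W_2-W_1T_1^T\|_2^2\le1+t_1^2.
\]
Also $ZW_2=V_\perp^TU_2\Sigma_2$, so $\|ZW_2\|_2\le\sigma_{k+1}$ and $\|ZW_2\|_F^2\le\sum_{i>k}\sigma_i^2$. The bound for $\|Z\|_2$ now follows from \eqref{eq:right}, and \eqref{eq:det2} follows from \eqref{eq:left}.

For the Frobenius norm, put $h=\|ZW_1\|_2$ and choose a unit vector $y$ with $\|y^TZW_1\|_2=h$. Let $x_i=U_i^TV_\perp y$ for $i=1,2$, so that $\|x_1\|_2^2+\|x_2\|_2^2=1$. By \eqref{eq:right},
\[
y^TZW_1=x_1^T\Sigma_1=-x_2^T\Sigma_2T_1,
\]
and therefore
\[
h^2\le\sigma_1^2\|x_1\|_2^2\qquad\text{and}\qquad h^2\le\sigma_{k+1}^2t_1^2\|x_2\|_2^2.
\]
Multiply the first inequality by $\sigma_{k+1}^2t_1^2$ and the second by $\sigma_1^2$. Their sum is
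\[
h^2(\sigma_{k+1}^2t_1^2+\sigma_1^2)\le\sigma_1^2\sigma_{k+1}^2t_1^2.
\]
Since $ZW_1$ has $k$ columns, $\|Z\|_F^2=\|ZW_1\|_F^2+\|ZW_2\|_F^2\le kh^2+\sum_{i>k}\sigma_i^2$. Together with \eqref{eq:left}, this proves \eqref{eq:detF}.
\end{proof}

\subsection{Matrix approximation error analysis}
For $0<\Delta<1$, and with the constants of Remark \ref{rem:const}, put
\begin{gather*}
\alpha_1=\frac{a_1\sqrt n}{c_1(k,l_1)\sqrt{l_1}},\qquad
\alpha_2=\frac{a_1\sqrt m}{c_1(l_1,l_2)\sqrt{l_2}},\\
\CD=\frac{e\sqrt{l_1}}{p+1}\Big(\frac2\Delta\Big)^{\frac1{p+1}}
\Big(\sqrt{n-k}+\sqrt{l_1}+\sqrt{2\log\tfrac2\Delta}\Big).
\end{gather*}
The following is \cite[Theorem 4.1]{RB} in a slightly stronger form.

\begin{thm}\label{thm:main}
Let $1\le k<l_1<l_2\le\min\{m,n\}$ and $0<\Delta<1$. The output of Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:main2}
\|A-QLP^T\|_2\le\sqrt{1+\alpha_2^2}\,\sqrt{1+\alpha_1^2}\;\sigma_{k+1}
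\end{equation}
with probability at least $1-e^{-l_1}-e^{-l_2}$, and
\begin{equation}\label{eq:mainF}
\|A-QLP^T\|_F\le\sqrt{1+\alpha_2^2}\,
\sqrt{\frac{k\sigma_1^2\sigma_{k+1}^2\CD^2}{\sigma_{k+1}^2\CD^2+\sigma_1^2}+\sum_{i>k}\sigma_i^2}
\end{equation}
with probability at least $1-e^{-l_2}-\Delta$.
\end{thm}

\begin{proof}
Apply Corollary \ref{cor:tail} to $T_1$ and, conditionally on $\Omega_1$, to $T_2^T$. This gives
\begin{equation}\label{eq:ev1}
\PP(\|T_1\|_2>\alpha_1)\le e^{-l_1},\qquad \PP(\|T_2\|_2>\alpha_2)\le e^{-l_2}.
\end{equation}
Next apply Lemma \ref{lem:tail} to $T_1$ with $\varepsilon=\Delta$. Here $d=p+1$ and $\sqrt{r+d-1}=\sqrt{n-k+p}\le\sqrt{n-k}+\sqrt{l_1}$, so
\begin{equation}\label{eq:ev2}
\PP(\|T_1\|_2>\CD)\le\Delta.
\end{equation}
Lemma \ref{lem:det} with $(t_1,t_2)=(\alpha_1,\alpha_2)$ gives \eqref{eq:main2}, and with $(t_1,t_2)=(\CD,\alpha_2)$ it gives \eqref{eq:mainF}.
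\end{proof}

\begin{rem}
Theorem \ref{thm:main} contains all of \cite[Theorem 4.1]{RB}. There the factor $\sqrt{1+\alpha_2^2}$ is replaced by the larger factors $2(1+\alpha_2)$ in \eqref{eq:main2} and $1+\alpha_2$ in \eqref{eq:mainF}. The failure probabilities there are
\[
e^{-a_2m}+e^{-a_2n}+e^{-c_2l_1}+e^{-c_2l_2}\qquad\text{and}\qquad e^{-a_2m}+e^{-c_2l_2}+\Delta,
\]
which exceed ours because $c_2\le1$. The hypotheses there, $l_1>(1+1/\ln k)k$ and $l_2>(1+1/\ln l_1)l_1$, imply $k<l_1<l_2$. Finally, \cite{RB} uses one symbol $c_1$ for both sketches. We have given each sketch its own value, and taking the smaller of the two for both only weakens the bounds.
\end{rem}

\begin{rem}
The constants $\alpha_1$, $\alpha_2$ and $\CD$ serve only to match the statement in \cite{RB}. Inserting \eqref{eq:tail} directly into Lemma \ref{lem:det} gives smaller bounds and makes Remark \ref{rem:const} and Corollary \ref{cor:tail} unnecessary.
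\end{rem}

\subsection{Singular value approximation error analysis}
The same three events control the singular values of $L$. The next result is \cite[Theorem 4.2]{RB} with the additive error halved. The factor $\rho_j$ goes back to Gu \cite[Theorem 4.3]{Gu}.

\begin{thm}\label{thm:sv}
In the setting of Theorem \ref{thm:main}, let $\mathcal C=\alpha_2\sqrt{1+\alpha_1^2}\;\sigma_{k+1}$ and $\rho_j=(1+\CD^2\sigma_{k+1}^2/\sigma_j^2)^{1/2}$, with $\rho_j=1$ if $\sigma_j=0$. Then
\[
\frac{\sigma_j}{\rho_j}-\mathcal C\le\sigma_j(L)\le\sigma_j+\mathcal C,\qquad j=1,\dots,k.
\]
The upper bounds hold together with probability at least $1-e^{-l_1}-e^{-l_2}$, and the lower bounds with probability at least $1-e^{-l_1}-e^{-l_2}-\Delta$.
\end{thm}

\begin{proof}
Outside the two events in \eqref{eq:ev1}, identity \eqref{eq:left} and Lemma \ref{lem:det} give $\|B-V^TA\|_2\le\mathcal C$. Weyl's inequality then gives $|\sigma_j(L)-\sigma_j(V^TA)|\le\mathcal C$. The upper bounds follow because $\sigma_j(V^TA)\le\sigma_j$.

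By \eqref{eq:ev2}, it remains to show that $\sigma_j(V^TA)\ge\sigma_j/\rho_j$ when $\|T_1\|_2\le\CD$ and $\sigma_j>0$. As $z\in\R^k$ runs over the vectors supported on the first $j$ coordinates, the vectors
\[
y=A\Omega_1(W_1^T\Omega_1)^\dagger z=U_1\Sigma_1z+U_2\Sigma_2T_1z
\]
fill a $j$-dimensional subspace of $\range(V)$. Since $\|z\|_2\le\|\Sigma_1z\|_2/\sigma_j$, we have $\|y\|_2\le\rho_j\|\Sigma_1z\|_2$. On the other hand, $\|A^Ty\|_2\ge\|\Sigma_1^2z\|_2\ge\sigma_j\|\Sigma_1z\|_2$. The Courant--Fischer principle for $A^TV$ completes the proof.
\end{proof}

\begin{rem}
The subspace-orbit variant \cite[Algorithm 4]{RB} takes $B=(Y_1^TV)^\dagger Y_1^TA$. If $A$ has full rank, then $R$ is almost surely invertible and $B=V^TA$, which is \eqref{eq:left} with $T_2=0$. Hence Theorems \ref{thm:main} and \ref{thm:sv} hold for this variant with $\alpha_2=0$ and without the term $e^{-l_2}$. This gives \cite[Theorems 4.5 and 4.6]{RB}.
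\end{rem}

%---------------------------------------------
\section{Conclusions}
We have proved the matrix approximation bounds of Ren and Bai, and their bounds for the singular values of $L$, from elementary linear algebra and scalar Gaussian integrals. Each sketch enters the error through a single quotient of Gaussian matrices. Lemma \ref{lem:tail} bounds both quotients, with no use of nets, comparison theorems, concentration of measure or eigenvalue densities. The argument relies on the sketches being Gaussian, as they are in the algorithms of \cite{RB}.

%---------------------------------------------
\end{document}
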